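# Importance Weighted Bounds Meet Soft Maxima: An Elementary Proof of the High-dimensional Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

Daudel, Benton, Shi and Doucet determined the variational gap of the VR-IWAE bound when the latent dimension $d$ and the number of samples $N$ grow together, with $\log N=o(d^{1/3})$ and with log weights that are sums of $d$ i.i.d. variables. Their proof combines extreme value theory, Cramér-type large deviation theorems and an analysis of weight collapse. We give a short proof that needs none of these, nor any central limit theorem. It bounds the gap by soft maxima at two temperatures. Jensen's inequality controls the first, and a second-order Taylor expansion compares the second with a Gaussian maximum. The argument gives the same error term without the density assumption and with a third moment in place of the Bernstein condition. We also recover the log-normal expansion and, separately, prove weight collapse whenever $\log N=o(d)$.

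## 1 Introduction

Importance weighted variational bounds use $N$ samples to approximate a marginal log-likelihood from below. The Evidence Lower Bound (ELBO) is the case $N=1$, and the IWAE bound (Burda et al., 2016) improves on it as $N$ grows. The VR-IWAE bound (Li and Turner, 2016; Daudel et al., 2023) adds a parameter $\alpha\in[0,1)$, with $\alpha=0$ giving the IWAE bound.

Daudel et al. (2023) showed that the improvement is small in high dimension. Their analysis culminates in their Theorem 6: the gap of the ELBO has order $d$, whereas the gain from $N$ samples only has order $\sqrt{d\log N}$, for every $\alpha$. Their Theorems 4 and 5 are the counterparts for exactly log-normal weights.

The difficulty lies in the error term. It requires locating the expected maximum of $N$ standardized sums to within $O(\log\log N/\sqrt{\log N})$. The original proof does so through relative-error approximations to the tails of these sums. A second argument then shows that all weights but the largest are negligible.

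Our aim is to prove these three theorems at full strength from first principles. We proceed as follows.

- Section 2 fixes the notation and recalls the statements to be proved.
- Section 3 writes the gap as an expected soft maximum and gives the deterministic inequality on which everything rests (Lemma 1).
- Section 4 treats log-normal weights (Theorem 1) and then the general case (Theorem 2), which is our main objective. It ends with a result on weight collapse (Proposition 1) that neither theorem uses.
- Section 5 compares the argument with earlier work.

The complete proof of Theorem 2 consists of Appendices A.1, B.1, B.3 and B.4.

## 2 Background

Let $p_\theta(x,z)$ be a model with latent variable $z\in\mathbb R^d$, and let $q_\phi(z|x)$ be a variational density with the same support as the posterior. For i.i.d. samples $Z_1,\dots,Z_N$ from $q_\phi(\cdot|x)$, the relative weights $\overline w_i=p_\theta(Z_i|x)/q_\phi(Z_i|x)$ have mean one. The variational gap, that is, the VR-IWAE bound minus $\log p_\theta(x)$, equals

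$$
\Delta^{(\alpha)}_{N,d}=\frac1{1-\alpha}\,\mathbb E\log\Big(\frac1N\sum_{i=1}^N\overline w_i^{\,1-\alpha}\Big).
$$

Throughout, $\alpha\in[0,1)$ is fixed, $N\ge3$, and

$$
\beta=1-\alpha,\qquad L=\log N .
$$

We write $y_\pm=\max(\pm y,0)$, and $G_1,\dots,G_N$ are independent standard normal variables.

Daudel et al. (2023) study two models for the weights. The first is log-normal:

$$
\log\overline w_i=-\frac{B_d^2}2+B_dG_i,\qquad i=1,\dots,N. \tag{1}
$$

Their Theorem 5 assumes $B_d\ge\sigma_-\sqrt d$ for a constant $\sigma_->0$. It states that, as $N,d\to\infty$ with $L/d\to0$,

$$
\Delta^{(\alpha)}_{N,d}=-\frac{B_d^2}2+B_d\sqrt{2L}-\frac L{1-\alpha}+O\Big(\frac{B_d\log L}{\sqrt L}\Big). \tag{2}
$$

Their Theorem 4 is the case $B_d=\sigma\sqrt d$.

In the second model, the $\xi_{i,j}$ are independent copies of a centered variable $\xi$ with variance $\sigma^2\in(0,\infty)$, and

$$
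\log\overline w_i=-da-\sum_{j=1}^d\xi_{i,j},\qquad a=\log\mathbb E(e^{-\xi}). \tag{3}
$$

Finiteness of $a$ is part of the model, since the weights are otherwise undefined. Strict Jensen's inequality gives $a>0$. Their Theorem 6 assumes that $\xi$ has a density and that, for some $K>0$,

$$
|\mathbb E(\xi^k)|\le k!\,K^{k-2}\sigma^2,\qquad k\ge3. \tag{4}
$$

It states that, as $N,d\to\infty$ with $L/d^{1/3}\to0$,

$$
\Delta^{(\alpha)}_{N,d}=-da+\sigma\sqrt{2dL}+O\Big(\frac{\sqrt d\,\log L}{\sqrt L}\Big). \tag{5}
$$

The original statements are written as limits, which allows an additional $o(1)$ term in (2) and (5). We will not need that term.

## 3 The variational gap as a soft maximum

For $t>0$ and $x\in\mathbb R^N$, the soft maximum at inverse temperature $t$ is

$$
F_t(x)=\frac1t\log\sum_{i=1}^Ne^{tx_i}.
$$

Let $X_i=\log\overline w_i-\mathbb E\log\overline w_i$ and $X=(X_1,\dots,X_N)$. Then

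$$
\Delta^{(\alpha)}_{N,d}=\mathbb E\log\overline w_1-\frac L\beta+\mathbb EF_\beta(X). \tag{6}
$$

Only the last term needs to be estimated. The following lemma lets us do so at a temperature of our choice.

**Lemma 1 (Two temperatures).** *For all $x\in\mathbb R^N$ and $0<t\le s$,*

$$
2F_{2t}(x)-F_t(x)\ \le\ \max_ix_i\ \le\ F_s(x)\ \le\ F_t(x). \tag{7}
$$

The proof is in Appendix A.1. By (7) with $s=\beta$, an upper bound on $\mathbb EF_t(X)$ and a lower bound on $\mathbb EF_{2t}(X)$ control the gap from both sides. The upper bound is Jensen's inequality:

$$
\mathbb EF_t(X)\le\frac{L+\log\mathbb E(e^{tX_1})}{t}. \tag{8}
$$

In both models we take $t=\sqrt{2L/\mathbb V(X_1)}$, where $\mathbb V$ denotes the variance. This value minimizes the right-hand side of (8) when $X_1$ is Gaussian.

## 4 High-dimensional study of the variational gap

### 4.1 Log-normal weights

We use a single fact about Gaussian maxima.

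**Lemma 2.** *Let $m_N=\mathbb E\max_iG_i$. For all sufficiently large $N$,*

$$
m_N\ge\sqrt{2L}-\frac{3\log L}{\sqrt L}.
$$

This estimate is classical, and Appendix B.1 gives a direct proof. Together with (7) and (8), it settles the first model.

**Theorem 1 (Log-normal weights).** *Assume (1). If $N$ exceeds an absolute constant and $\sqrt{2L}\le(1-\alpha)B_d$, then*

$$
-\frac{3B_d\log L}{\sqrt L}\ \le\ \Delta^{(\alpha)}_{N,d}+\frac{B_d^2}2-B_d\sqrt{2L}+\frac L{1-\alpha}\ \le\ 0 .
$$

The proof is in Appendix B.2. The hypotheses eventually hold when $B_d\ge\sigma_-\sqrt d$, $N\to\infty$ and $L/d\to0$. Theorem 1 therefore implies (2).

### 4.2 Sums of i.i.d. random variables

We turn to the model (3), under the following assumption.

**(A)** $\ \mathbb E|\xi|^3<\infty$.

The Bernstein condition (4) implies (A), by taking $k=4$. Only one further ingredient is needed.

**Lemma 3 (One-sided Gaussian comparison).** *Assume (3) and (A). There is a constant $C$, depending only on $\sigma$ and $\mathbb E|\xi|^3$, such that for all $N$, $d$ and $s\in(0,1]$,*

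$$
\mathbb EF_s(X)\ge(\sigma-Cs)\sqrt d\;m_N .
$$

The proof is in Appendix B.3. It shows that replacing one summand by a Gaussian of slightly smaller variance cannot increase the expected soft maximum. All $Nd$ summands can thus be replaced in turn, with no error terms to add up.

**Theorem 2 (Sums of i.i.d. random variables).** *Assume (3) and (A), and let $\alpha\in[0,1)$. As $N,d\to\infty$ with $\log N/d\to0$,*

$$
\Delta^{(\alpha)}_{N,d}=-da+\sigma\sqrt{2d\log N}+O\Big(\frac{\sqrt d\,\log\log N}{\sqrt{\log N}}+\log N\Big). \tag{9}
$$

*In particular, (5) holds when $\log N/d^{1/3}\to0$.*

The proof is in Appendix B.4, and consists of inserting (8) and Lemma 3 into (7). Theorem 2 contains Theorem 6 of Daudel et al. (2023). In the wider range $\log N=o(d)$, the term $\log N$ cannot be removed from (9), as Theorem 1 shows when $\xi$ is Gaussian.

**Remark 1 (Uniformity).** The error bound depends on the law of $\xi$ only through $\sigma$, $\mathbb E|\xi|^3$ and the exponential moment estimate (12) of Appendix B.4. Under (4), summing the exponential series gives (12) with $\rho=2K\sigma^2$ for $t\le1/(2K)$. Hence (9) also holds when the law of $\xi$ varies with $d$, provided that (4) holds with a fixed $K$ and $\sigma$ stays in a compact subset of $(0,\infty)$.

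### 4.3 Weight collapse

On the way to (2) and (5), Daudel et al. (2023, Propositions 5 and 7) prove that

$$
T^{(\alpha)}_{N,d}=\sum_{i=1}^N\Big(\frac{\overline w_i}{\max_k\overline w_k}\Big)^{1-\alpha}-1
$$

tends to zero in mean. Our proofs bypass this fact. It is of independent interest, however, because the largest self-normalized weight equals $1/(1+T^{(0)}_{N,d})$. It too has a short proof, which gives a rate and does not require $\log N=o(d^{1/3})$.

**Proposition 1 (Weight collapse).** *Assume (3), and let $\alpha\in[0,1)$. As $N,d\to\infty$ with $\log N/d\to0$,*

$$
\mathbb E\big(T^{(\alpha)}_{N,d}\big)=O\Big(\sqrt{\frac{\log N}d}\Big).
$$

The proof is in Appendix B.5.

## 5 Related work

**Importance weighted bounds.** The expansions (2) and (5) are due to Daudel et al. (2023), and we know of no other published proof of (5). Their argument has three parts:

1. The Gumbel limit and a moment convergence theorem of Pickands (1968) give the expected Gaussian maximum.
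2. The large deviation theorems of Saulis and Statulevičius (2000), concentration estimates and a quantile coupling transfer this to general sums.
3. A conditional analysis of the remaining weights, again based on large deviations, establishes weight collapse.

Here Lemma 2 replaces the first part, Lemmas 1 and 3 replace the second, and the third is not needed. The trivial bound $0\le F_\beta(x)-\max_i x_i\le L/\beta$ would already remove the third part from the proof of (5). It would leave the second, whose usual proofs rely on Cramér's moderate deviation theorem, or on exponential tilting and the Berry–Esseen theorem. Our argument uses neither.

We do not revisit the fixed-dimension and gradient results of Daudel et al. (2023). For later work on gradients, see Daudel and Roueff (2024).

**Proof techniques.** Each of our tools has a history.

- For log-normal weights, $F_\beta(X)$ is, up to normalization, the free energy of the random energy model of Derrida (1981). Applying (8) at the critical temperature is the standard upper bound for that model.
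- The threshold argument behind Lemma 2 is also standard. A close version appears in Orabona and Pál (2015), who also treat symmetric random walks using binomial tail bounds.
- Replacing summands one at a time is the method of Lindeberg (1922). Chatterjee (2005) applied it to soft maxima. See also Carmona and Hu (2006) and Chernozhukov et al. (2013) for related Gaussian comparisons.
- Tropp (2026) uses Lindeberg's method to obtain one-sided comparisons, which bound a largest eigenvalue from above.
- Taylor bounds based on $|f'''|\le f''$ appear in the analysis of the logistic loss by Bach (2010).

What we add is the combination of a reduced-variance comparison with the first inequality in (7). The usual route from $F_s$ to the maximum costs $L/s$, on top of a replacement error of order $ds^2$. At best this gives an error of order $d^{1/3}L^{2/3}$, which suffices for (5) only up to about $L=d^{1/7}$. Using two temperatures avoids the cost $L/s$.

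**Importance sampling.** Bengtsson et al. (2008) prove weight collapse for $\log N=o(d^{\gamma})$ with $\gamma<1/3$. They announce, without details, an extension to $\log N=o(d^{1/2})$ and the rate $\sqrt{\log N/d}$ in a Gaussian setting. Bickel et al. (2008) sharpen the analysis for Gaussian particle filters. These works approximate the tails of the log weights. Our proof of Proposition 1 instead uses the leave-one-out identity familiar from the method of Stein (1972).

## 6 Conclusion

The high-dimensional expansion of the VR-IWAE gap follows from a deterministic inequality between soft maxima, Jensen's inequality and a one-sided Gaussian comparison. This proof is self-contained and uses fewer assumptions than the original one. A natural next step would be to adapt Lemma 3 to dependent summands, which arise when the posterior does not factorize over the latent coordinates.

## References

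- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.
- T. Bengtsson, P. Bickel and B. Li. Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. *IMS Collections*, 2:316–334, 2008.
- P. Bickel, B. Li and T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287, 2008.
- Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.
- P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Annales de l'Institut Henri Poincaré (B)*, 42, 2006.
- S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
- V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41, 2013.
- K. Daudel, J. Benton, Y. Shi and A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: Methodology and asymptotics. *Journal of Machine Learning Research*, 24, 2023. Result numbers refer to arXiv:2210.06226.
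- K. Daudel and F. Roueff. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.
- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.
- Y. Li and R. E. Turner. Rényi divergence variational inference. *NeurIPS*, 2016.
- J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.
- F. Orabona and D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv:1511.02176, 2015.
- J. Pickands III. Moment convergence of sample extremes. *Annals of Mathematical Statistics*, 39, 1968.
- L. Saulis and V. Statulevičius. Limit theorems on large deviations. In *Limit Theorems of Probability Theory*. Springer, 2000.
- C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium*, 2, 1972.
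- J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.

## Appendix A. Deferred proof of Section 3

### A.1 Proof of Lemma 1

Let $M=\max_ix_i$. Keeping only the largest term of the sum gives $M\le F_s(x)$ for every $s>0$. For $s\ge t$, we have $\sum_ie^{sx_i}\le e^{(s-t)M}\sum_ie^{tx_i}$, so

$$
sF_s(x)\le(s-t)M+tF_t(x).
$$

Taking $s=2t$ gives the first inequality in (7). Bounding $M$ by $F_t(x)$ gives the last. ∎

## Appendix B. Deferred proofs of Section 4

### B.1 Proof of Lemma 2

Let $u=\sqrt{2L-4\log L}$, so that $1\le u\le\sqrt{2L}$ for large $N$. Integrating the normal density over $[u,u+1/u]$ gives

$$
p:=\mathbb P(G_1>u)\ge\frac{e^{-(u+1/u)^2/2}}{u\sqrt{2\pi}}\ge\frac{e^{-3/2}}{\sqrt{2\pi}}\,\frac{L^2}{uN}.
$$

Hence $(N-1)p\ge L$ for large $N$. The event $A=\{\max_{i\ge2}G_i>u\}$ then satisfies $\mathbb P(A^c)\le e^{-(N-1)p}\le1/N$.

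Now $\max_iG_i\ge u\mathbf 1_A+G_1\mathbf 1_{A^c}$, where $G_1$ is centered and independent of $A$. Therefore

$$
m_N\ge u-\frac uN\ge\frac{u^2}{\sqrt{2L}}-\frac uN=\sqrt{2L}-\frac{2\sqrt2\,\log L}{\sqrt L}-\frac uN .
$$

The claim follows because $2\sqrt2<3$ and $u/N=o(\log L/\sqrt L)$. ∎

### B.2 Proof of Theorem 1

Here $X_i=B_dG_i$, and $t=\sqrt{2L}/B_d$ is at most $\beta$. By (7) and (8),

$$
B_d\,m_N\le\mathbb EF_\beta(X)\le\mathbb EF_t(X)\le\frac Lt+\frac{tB_d^2}2=B_d\sqrt{2L}.
$$

We conclude by Lemma 2 and (6). ∎

### B.3 Proof of Lemma 3

**Choice of the Gaussian.** Define $\tau\in(0,\sigma]$ by

$$
\tau^2=\frac{\mathbb E(\xi^2e^{-s|\xi|})}{\mathbb E(G_1^2e^{s\sigma|G_1|})}.
$$

The numerator is at least $\sigma^2-s\,\mathbb E|\xi|^3$. Since $s\le1$, the denominator is at most $1+cs$, where $c=\sigma\,\mathbb E(|G_1|^3e^{\sigma|G_1|})$. Thus

$$
\sigma(\sigma-\tau)\le\sigma^2-\tau^2\le s\,(\mathbb E|\xi|^3+c\sigma^2),
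$$

and $\tau\ge\sigma-Cs$ with $C=\mathbb E|\xi|^3/\sigma+c\sigma$. Because $\tau\le\sigma$, the centered variables $U=-s\xi$ and $V=s\tau G_1$ satisfy

$$
\mathbb E(V^2e^{|V|})\le\mathbb E(U^2e^{-|U|}). \tag{10}
$$

**One replacement.** Let $f(y)=\log(b_0+b_1e^y)$ with $b_0,b_1>0$. Then $0<f'<1$ and $f''=f'(1-f')$, so $|(\log f'')'|=|1-2f'|\le1$. It follows that

$$
e^{-|y|}f''(0)\le f''(y)\le e^{|y|}f''(0).
$$

Taylor's formula with second-order Lagrange remainder, combined with (10), gives

$$
\mathbb Ef(U)\ \ge\ f(0)+\tfrac12f''(0)\,\mathbb E(U^2e^{-|U|})\ \ge\ f(0)+\tfrac12f''(0)\,\mathbb E(V^2e^{|V|})\ \ge\ \mathbb Ef(V). \tag{11}
$$

**All replacements.** With $U_{i,j}=-s\xi_{i,j}$, we have

$$
sF_s(X)=\log\sum_{i=1}^N\exp\Big(\sum_{j=1}^dU_{i,j}\Big).
$$

As a function of any single entry, this expression has the form $f$. In particular it is 1-Lipschitz in each entry, so all expectations below are finite.

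Apply (11) conditionally on the other entries. It shows that replacing $U_{i,j}$ by an independent copy of $V$ does not increase the expectation. After $Nd$ replacements, the row sums are independent and distributed as $s\tau\sqrt d\,G_i$. Hence

$$
s\,\mathbb EF_s(X)\ge\mathbb E\log\sum_{i=1}^Ne^{s\tau\sqrt d\,G_i}\ge s\tau\sqrt d\;m_N .
$$

Since $m_N\ge0$ and $\tau\ge\sigma-Cs$, the lemma follows. ∎

### B.4 Proof of Theorem 2

Here $X_i=-\sum_j\xi_{i,j}$. Set $t=\sqrt{2L}/(\sigma\sqrt d)$. Since $t\to0$, we may assume that $2t\le\beta\le 1$ and $2Ct\le\sigma$.

**Upper bound at $t$.** For all real $y$, we have $e^y\le1+y+y^2/2+y_+^3e^{y_+}/6$. As $t\le1/2$, this gives

$$
\log\mathbb E(e^{-t\xi})\le\frac{\sigma^2t^2}2+\rho\,t^3, \tag{12}
$$

where $\rho=\mathbb E(\xi_-^3e^{\xi_-/2})/6$ is finite because $\mathbb E(e^{-\xi})<\infty$. By (8),

$$
\mathbb EF_t(X)\le\frac Lt+\frac{d\sigma^2t}2+\rho\,d\,t^2=\sigma\sqrt{2dL}+\frac{2\rho}{\sigma^2}L .
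$$

**Lower bound at $2t$.** By Lemmas 3 and 2,

$$
\mathbb EF_{2t}(X)\ge(\sigma-2Ct)\sqrt d\;m_N\ge\sigma\sqrt{2dL}-\frac{4C}\sigma L-\frac{3\sigma\sqrt d\,\log L}{\sqrt L}.
$$

**Conclusion.** Lemma 1 gives $2\,\mathbb EF_{2t}(X)-\mathbb EF_t(X)\le\mathbb EF_\beta(X)\le\mathbb EF_t(X)$. The two bounds above therefore yield

$$
\mathbb EF_\beta(X)=\sigma\sqrt{2dL}+O\Big(\frac{\sqrt d\,\log L}{\sqrt L}+L\Big).
$$

Inserting this into (6), with $\mathbb E\log\overline w_1=-da$, proves (9). Finally, if $L/d^{1/3}\to0$, then $L=o(\sqrt{d/L})$, and (9) reduces to (5). ∎

### B.5 Proof of Proposition 1

Write $T=T^{(\alpha)}_{N,d}$, which lies in $[0,N-1]$. Let $M'=\max_{i\ge2}X_i$ and $h(y)=\min(1,e^{\beta(y-M')})$. Then $h(X_1)=e^{\beta(X_1-\max_iX_i)}$. By symmetry, and since $\mathbb P(X_1>M')\le1/N$,

$$
N\,\mathbb Eh(X_1)=1+\mathbb ET,\qquad N\,\mathbb E\big(h(X_1)\mathbf 1_{\{X_1\le M'\}}\big)\ge\mathbb ET. \tag{13}
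$$

Take $\xi$ independent of all the $\xi_{i,j}$ and set $W=X_1-\xi$. We bound $N\,\mathbb E(Wh(W))$ from both sides.

**Lower bound.** The variable $W$ is a sum of $d+1$ centered i.i.d. terms that are independent of $M'$. Hence

$$
\mathbb E(Wh(W))=-(d+1)\,\mathbb E(\xi h(W))=(d+1)\,\mathbb E\big(\xi\,[h(X_1)-h(X_1-\xi)]\big).
$$

The last integrand is nonnegative because $h$ is nondecreasing. On $\{X_1\le M',\ \xi>0\}$ it equals $\xi(1-e^{-\beta\xi})h(X_1)$. Setting $\kappa=\mathbb E(\xi_+(1-e^{-\beta\xi_+}))>0$ and using (13), we obtain

$$
N\,\mathbb E(Wh(W))\ge(d+1)\,\kappa\,\mathbb ET .
$$

**Upper bound.** Take $t$ as in Appendix B.4 and set $v=(L+\log\mathbb E(e^{tW}))/t>0$, so that $N\,\mathbb E(e^{t(W-v)})=1$. The estimate (12), whose proof does not use (A), gives $v=O(\sqrt{dL})$. Since $0\le h\le1$ and $h(W)\le e^{\xi_-}h(X_1)$,

$$
Wh(W)\le v\,h(W)+(W-v)_+\le v\,e^{\xi_-}h(X_1)+\frac{e^{t(W-v)}}t .
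$$

Using (13) and $\mathbb E(e^{\xi_-})\le1+e^a$, we get

$$
N\,\mathbb E(Wh(W))\le v\,(1+e^a)(1+\mathbb ET)+\frac1t .
$$

**Conclusion.** Both $v$ and $1/t$ are $O(\sqrt{dL})$. The two bounds thus give $\mathbb ET\le C'\sqrt{L/d}\,(1+\mathbb ET)$ for some constant $C'$. Once $C'\sqrt{L/d}\le1/2$, this implies $\mathbb ET\le2C'\sqrt{L/d}$. ∎
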